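# Learning Switching Probabilistic Automata with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning when each membership query is answered by one random run of an unknown probabilistic automaton, so that the learner sees a bit and never the probability behind it. We show that such automata can be learned "with a model of probability" under every distribution on strings of length at most $L$. The time is polynomial in $L$, the number of states, the alphabet size and $1/\epsilon$, and nothing is assumed about the transition probabilities. The hypothesis is evaluated by a linear program and is not itself an automaton. The same algorithm learns arbitrary mixtures of $k$ automata or decision trees in time polynomial in $k$.

We then let an adaptive adversary choose the examples and switch the target among all mixtures of $k$ unknown automata. We give a polynomial-time algorithm whose expected squared error plus number of queries, over $T$ predictions and $s$ switches, is at most $\epsilon T+\tilde O(k/\epsilon)\,s$ plus a polynomial in the size parameters, $1/\epsilon$ and $\log T$. The size of the automata affects the price of a switch only through a logarithm.

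We also show, under cryptographic assumptions, that both the queries and the randomness of their answers are needed. In particular, if noisy XOR equations are pseudorandom, then the majority concept in a mixture of many disjunctions cannot be learned in polynomial time without queries.

## 1 INTRODUCTION

A basic result of learning theory is that a deterministic finite automaton can be learned from examples and experiments [Ang87]. Many things one would like to learn by experiment are not deterministic. Imagine testing a vending machine by pressing a sequence of buttons and seeing whether a can drops. Each press moves the machine at random among hidden states, so the same experiment may come out differently the next time. The machine may also behave one way when cold and another way when warm, and may change long before we have understood either.

Blum and Chalasani [BC92] introduced a model for each of these difficulties. In a *mixture*, each label comes from one of $k$ concepts chosen at random. In the *strong adversary* model, an adversary picks both the examples and the active concept, and the learner is charged against the number of switches. They learned mixtures of $k$ disjunctions in time exponential in $k$, and used queries to track switches between two monotone disjunctions. In this paper we give query algorithms in both models for probabilistic automata, in time polynomial in $k$.

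If queries return *exact* acceptance probabilities, a probabilistic automaton can be learned by linear algebra [BV96], [BBB+00]. Repeating an experiment polynomially many times, however, reveals only logarithmically many digits of a probability, and the matrices to be inverted can have exponentially small singular values. Spectral methods (e.g. [HKZ12], [BM12]) accept estimates, but their bounds depend on these singular values. Liu and Moitra [LM25] and Golowich, Liu and Shetty [GLS25] avoid such a dependence when learning low-rank distributions over strings from queries. Theirs is the closest work to ours, and we borrow two ideas from it: a convex program keeps coefficients bounded along a string, and a determinant argument limits the number of informative strings. Their guarantees concern strings generated by the model being learned. Ours concern strings from an arbitrary source, and allow the target to change.

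We first show (section 3) that a fixed probabilistic automaton can be learned with queries, in polynomial time, under any distribution on strings of bounded length. One non-adaptive batch of queries is enough. Given counterexamples in place of random examples, the algorithm becomes accurate on *every* string of that length. To our knowledge these are the first such results that need neither exact probabilities nor a conditioning assumption. In section 4 we apply them to mixtures.

In section 5 we turn to the strong adversary. Here the learner cannot estimate even one probability, since no two of its queries need be answered by the same target. We show that it can still learn a representation of strings that serves for prediction, using one query per block of examples. Apart from an error of $\epsilon$ per round and a polynomial start-up cost, it pays $\tilde O(k/\epsilon)$ per switch. Herbster, Pasteris and Tse [HPT20] obtain a cost per switch linear in $k$ when a kernel representing the concepts is given. In our setting, finding the representation is the main difficulty.

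Finally, we give two conditional lower bounds. Section 6 answers a question of [BC92] negatively: under a noisy XOR assumption, the majority concept in a mixture of many disjunctions cannot be learned efficiently from random examples. Section 7 shows, assuming pseudorandom functions computable by small formulas, that a bounded-error automaton becomes unlearnable if its errors are *removed* from the answers.

## 2 NOTATION AND DEFINITIONS

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Examples are strings of length at most $L$. A function defined only on $\Sigma^L$ is taken to be zero on other strings. Size bounds such as $L$, $n$ and $k$ are positive integers known to the learner, and $\epsilon,\delta\in(0,1)$.

A *$p$-concept* [KS90] is a function $\mathbf c:\Sigma^*\to[0,1]$. Whenever a string $x$ is labeled, as an example or as a *membership query*, the label is a fresh random bit with mean $\mathbf c(x)$. A hypothesis $\mathbf h$ is an *$\epsilon$-good model of probability* under a distribution $\mathcal D$ if $\Pr_{x\sim\mathcal D}[|\mathbf h(x)-\mathbf c(x)|>\epsilon]\le\epsilon$. A *counterexample* to $\mathbf h$ is an example $x$ with $|\mathbf h(x)-\mathbf c(x)|>\epsilon$. A *mixture* of $\mathbf c_1,\dots,\mathbf c_k$ is a $p$-concept $\sum_jp_j\mathbf c_j$, where the $p_j$ are probabilities summing to 1.

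A *probabilistic automaton* has an initial distribution on its states, a stochastic transition matrix for each letter, and a set of accepting states. We identify it with the $p$-concept giving its acceptance probability. The *rank* of $f:\Sigma^*\to\mathbb R$ is the rank of the infinite matrix whose $(u,w)$ entry is $f(uw)$. An automaton with $n$ states has rank at most $n$, since row $u$ depends linearly on the state distribution after reading $u$.

A *combination* on a finite set of strings $P$ is a formal sum $\alpha=\sum_{u\in P}\alpha(u)\,u$ with real coefficients. Its norm is $\|\alpha\|=\sum_u|\alpha(u)|$. Concatenation and functions extend linearly, so $f(\alpha w)=\sum_u\alpha(u)f(uw)$.

Let $\mathcal F$ be a family of functions $\Sigma^*\to[-2,2]$ contained in the linear span of some functions whose ranks sum to at most $n$. The *row* of a string $u$ is the map $(f,z)\mapsto f(uz)$ on $\mathcal F\times\Sigma^*$, and its *column* is the map $(f,z)\mapsto f(zu)$. We measure both in the supremum norm. The rows span a space of dimension at most $n$, and so do the columns.

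In the strong adversary model, each round begins with the adversary choosing the active $p$-concept, knowing the whole history. The learner then either makes a query or asks for an example. In the second case the adversary picks the example $x$, the learner predicts a number $h\in[0,1]$, and the label is drawn and revealed. As in [BC92], the adversary cannot switch in the middle of a round. A query costs 1. A prediction costs $(h-\mathbf c(x))^2$, where $\mathbf c$ is the active $p$-concept.

## 3 LEARNING A PROBABILISTIC AUTOMATON WITH QUERIES

We begin with the idea of the algorithm. It cuts its examples into prefixes and suffixes, splices these together in all ways, and estimates the target on the resulting table. To predict on a new string, it represents each prefix of that string by a combination of prefixes in the table. The exact algorithms get each combination from the previous one by a matrix product, which may multiply the error at every letter. We instead ask for a whole sequence of *small* combinations that is nearly consistent with the table. Such a sequence need not be unique, but we show that all of them give nearly the right answer.

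Fix a precision $\eta\in(0,1]$. Throughout the paper, $m$ is the least perfect square that is at least $3n\log_2(4n/\eta)$, and $R=\sqrt m$. Say that a set of vectors *nearly spans* $v$ if $v$ is within distance $\eta$ of a linear combination of them whose coefficients have absolute sum at most $R$. The first lemma is a form of the standard elliptical potential argument.

**Lemma 1** *Let $v_1,\dots,v_m$ have norm at most 2 in a normed space of dimension at most $n$. Then some $v_i$ is nearly spanned by $v_1,\dots,v_{i-1}$.*

**Proof:** Let $d$ be the dimension, which we may assume is positive. By John's theorem there is a Euclidean norm with $\|v\|\le|v|\le\sqrt d\,\|v\|$. Let $G_i=\eta^2I+\sum_{j\le i}v_jv_j^\top$. The eigenvalues of $G_m$ have average at most $\eta^2+4m$. Put $y=4n/\eta$. Since $m\le6n\log_2y$ and $\log_2y\le y/2$, we have $1+4m/\eta^2<y^3$. Hence
$$\prod_{i=1}^m\left(1+v_i^\top G_{i-1}^{-1}v_i\right)=\frac{\det G_m}{\det G_0}<y^{3n}\le2^m .$$
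So for some $i$, the vector $z=G_{i-1}^{-1}v_i$ satisfies $v_i^\top z\le1$. With $a_j=v_j^\top z$ we have
$$v_i=\eta^2z+\sum_{j<i}a_jv_j,\qquad \eta^2|z|^2+\sum_{j<i}a_j^2=v_i^\top z\le1 .$$
Thus $\|\eta^2z\|\le\eta$ and $\sum_j|a_j|\le\sqrt m$. ■

For a finite set $X$ of examples, let $P$ be the set of their prefixes and $W$ the set of their suffixes, both including $\lambda$. Say that $X$ *covers* $x$ if the rows of $P$ nearly span the row of every prefix of $x$, and the columns of $W$ nearly span the column of every suffix of $x$. Enlarging $X$ preserves this property.

**Lemma 2** *In any sequence of examples, fewer than $m$ fail the prefix condition with respect to their predecessors, and fewer than $m$ fail the suffix condition.*

**Proof:** If $m$ examples failed the prefix condition, choose an offending prefix from each. Their rows would contradict Lemma 1. The same argument applies to suffixes. ■

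The *table* of $X$ is the set of strings $uaw$ with $u\in P$, $a\in\Sigma\cup\{\lambda\}$ and $w\in W$.

**Algorithm** Predict:

*Given: estimates $g$ on the table of $X$, and an example $x=a_1\cdots a_\ell$.*

1. *Find combinations $\alpha_0=\lambda,\alpha_1,\dots,\alpha_\ell$ on $P$, each of norm at most $R$, such that the* defects *$d_i=\alpha_{i-1}a_i-\alpha_i$ satisfy $|g(d_iw)|\le4R\eta$ for all $i$ and all $w\in W$.*
2. *If there are none, output $1/2$. Otherwise output $g(\alpha_\ell)$, truncated to $[0,1]$.*

Step 1 is a linear program of polynomial size, which we solve by a fixed deterministic method. Write $w_i=a_{i+1}\cdots a_\ell$. For every function $f$, the defects telescope as in the counterexample analysis of Rivest and Schapire [RS93]:
$$f(x)=f(\alpha_\ell)+\sum_{i=1}^{\ell}f(d_iw_i).\tag{1}$$

**Lemma 3** *Let $f\in\mathcal F$, and suppose $|g-f|\le\eta$ on the table of $X$. If $X$ covers $x$, then step 1 has a solution, and every solution satisfies $|g(\alpha_\ell)-f(x)|\le9Lm\eta$.*

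**Proof:** For existence, let $\alpha_i$ for $i\ge1$ be the combination that approximates the row of $a_1\cdots a_i$. Both $f(\alpha_{i-1}a_iw)$ and $f(\alpha_iw)$ are within $\eta$ of $f(a_1\cdots a_iw)$. Since $\|d_i\|\le2R$, we get $|g(d_iw)|\le2\eta+2R\eta\le4R\eta$.

Now take any solution. It has $|f(d_iw)|\le6R\eta$ for all $w\in W$. Let $\beta$ be a combination on $W$, of norm at most $R$, that approximates the column of $w_i$. Then
$$|f(d_iw_i)|\le|f(d_i\beta)|+\|d_i\|\eta\le6R^2\eta+2R\eta\le8m\eta .$$
Also $|g(\alpha_\ell)-f(\alpha_\ell)|\le R\eta$. The claim follows from (1). ■

Let $\eta(n,L,\epsilon)$ be the largest power of $1/2$ for which $10Lm\eta\le\epsilon$. It is of order $\epsilon/(Ln\log(2Ln/\epsilon))$.

**Algorithm** Splice-Learn:

*Given: $n,L,\epsilon,\delta$. Let $\eta=\eta(n,L,\epsilon)$.*

1. *Draw $N=\lceil(2/\epsilon)(2m+\ln(2/\delta))\rceil$ unlabeled examples, and call the set $X$.*
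2. *Query each of the $\tau$ strings in the table of $X$ a total of $\lceil2\eta^{-2}\ln(4\tau/\delta)\rceil$ times. Let $g$ be the average answer.*
3. *Output the hypothesis computed by* Predict *from $g$.*

**Theorem 4** *Let $\mathbf c$ be a probabilistic automaton with at most $n$ states or, more generally, a $p$-concept everywhere within $\eta(n,L,\epsilon)/2$ of a function $f:\Sigma^*\to[-2,2]$ of rank at most $n$. Each of the following can be done with membership queries, with probability at least $1-\delta$, in time polynomial in $n$, $L$, $|\Sigma|$, $1/\epsilon$ and $\log(1/\delta)$.*

*(a) Given random examples from any distribution on strings of length at most $L$, find an $\epsilon$-good model of probability of $\mathbf c$.*

*(b) Given a counterexample whenever one exists, find a hypothesis within $\epsilon$ of $\mathbf c$ on all strings of length at most $L$, using $O(n\log(2nL/\epsilon))$ counterexamples.*

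**Proof:** Take $\mathcal F=\{f\}$. For (a), run Splice-Learn. By Hoeffding's inequality, with probability at least $1-\delta/2$ all estimates are within $\eta/2$ of $\mathbf c$, and so within $\eta$ of $f$. By Lemma 3 the hypothesis is then within $9Lm\eta+\eta/2\le\epsilon$ of $\mathbf c$ on every covered example.

Let $\mu_i$ be the probability that a fresh example is not covered by the first $i$ examples. This is non-increasing in $i$. Let $Z_i$ count those among the first $i$ examples that are not covered by their predecessors. Let $Y_i=2^{-Z_i}$ if $\mu_i>\epsilon$, and $Y_i=0$ otherwise. Given the first $i-1$ examples, $Y_i$ has expectation at most $(1-\epsilon/2)Y_{i-1}$. Since $Z_N<2m$ by Lemma 2,
$$\Pr[\mu_N>\epsilon]\le4^m\,\mathbf E[Y_N]\le4^me^{-\epsilon N/2}\le\delta/2 .$$

For (b), let $X$ be the set of counterexamples received so far. Estimate each table entry to within $\eta/2$ when it first appears, with failure probability $\delta/((|\Sigma|+1)(2mL+1)^2)$. As long as the estimates are accurate, no counterexample is covered by the earlier ones. So there are fewer than $2m$ of them, and a union bound over the table finishes the proof. ■

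## 4 LEARNING FROM A MIXTURE

### 4.1 MIXTURES OF AUTOMATA AND DECISION TREES

The rank of a mixture is at most the sum of the ranks of its components. A conjunction on $\{0,1\}^L$ has rank at most $L+1$, because the prefixes of each length contribute at most one. A decision tree with $t$ leaves is a sum of at most $t$ conjunctions. So Theorem 4 gives the following.

**Theorem 5** *A mixture of $k$ probabilistic automata with $t$ states each, or of $k$ decision trees on $\{0,1\}^L$ with $t$ leaves each, can be learned with a model of probability from examples and membership queries, under any distribution on examples. The time is polynomial in $k$, $t$, $L$, $|\Sigma|$, $1/\epsilon$ and $\log(1/\delta)$.*

If the components are deterministic and the weights have a known small common denominator, one could instead round the estimates and use [BBB+00]. Theorem 5 allows arbitrary real weights.

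### 4.2 MIXTURES OF LINEAR RULES

Because Theorem 4 needs only approximately low rank, it also applies to targets that do not look like automata.

**Theorem 6** *Let $\mathbf c(x)=\sum_{j\le k}p_j\sigma_j(v_j\cdot x)$ be a mixture on $\mathbb R^L$, where the $v_j$ are unknown unit vectors and the $\sigma_j:\mathbb R\to[0,1]$ are unknown $\Lambda$-Lipschitz functions, $\Lambda\ge1$. With membership queries at points of $\mathbb R^L$, one can learn $\mathbf c$ with a model of probability under any distribution on $[-1,1]^L$, in time polynomial in $k$, $L$, $\Lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

These targets are networks with one hidden layer. Earlier query algorithms for such networks treat ReLU units under the Gaussian distribution [CKM21], or assume separated directions and recover them [Liu25]. We only predict, but need neither assumption.

**Proof:** Let $\rho=\epsilon/(3\Lambda)$, and let $\mathbf c'(x)=\mathbf E[\mathbf c(x+\rho Z)]$ for a standard Gaussian vector $Z$. One query to $\mathbf c$ simulates a query to $\mathbf c'$, and $|\mathbf c'-\mathbf c|\le\epsilon/3$. Let $b=\rho/\sqrt L$, and let $\Sigma\subset[-1,1]$ be a grid of spacing $b$. Rounding an example to $\Sigma^L$ changes $\mathbf c'$ by at most $\epsilon/3$. So it suffices to learn $\mathbf c'$ on $\Sigma^L$ to accuracy $\epsilon/3$.

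We have $\mathbf c'(x)=\sum_jp_js_j(v_j\cdot x)$, where $s_j$ is the convolution of $\sigma_j$ with a Gaussian of variance $\rho^2$. This function is entire, and $|s_j(z)|\le e^{1/2}<2$ when $|\mathrm{Im}\,z|\le\rho$. Bernstein's theorem [Tre13, Theorem 8.2] implies that a function analytic and bounded by 2 on the strip $|\mathrm{Im}\,z|\le b$ is within $4(1+b)^{-D}/b$ of a degree-$D$ polynomial on $[-1,1]$. Apply this to $s_j(\sqrt L\,z)$, noting that $|v_j\cdot x|\le\sqrt L$ on the cube.

A degree-$D$ polynomial in $v_j\cdot x$ has rank at most $(L+1)(D+1)$, since for each prefix length its rows are degree-$D$ polynomials in the suffix's contribution to $v_j\cdot x$. So $\mathbf c'$ is within $4(1+b)^{-D}/b$ of a function of rank at most $n=k(L+1)(D+1)$. This distance falls exponentially in $bD$, while $\eta(n,L,\epsilon/3)$ is inverse polynomial. Hence Theorem 4 applies for a polynomially large $D$. ■

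## 5 LEARNING AUTOMATA SWITCHED BY A STRONG ADVERSARY

In this section $\mathcal F$ is the set of all $p$-concepts in the linear span of $k$ unknown functions whose ranks sum to at most $n$. We may assume $k\le n$. The adversary may activate any member of $\mathcal F$. For instance, it may use any mixture of $k$ automata with $n$ states in all, with new weights after every switch.

We would like to run Predict with one sequence of combinations for all targets. Then $f(x)\approx f(\alpha_\ell)$ would be linear in the values of $f$ on $P$. These values range over a space of dimension $k$, so a short linear regression would adapt to each switch. The trouble is that we can no longer fill in a table. We can only estimate *averages* over many different targets, and the adversary can arrange for errors to cancel in a plain average.

Our solution is to weight the average by the learner's own defects and regression residuals. This produces matrices whose traces bound the excess loss. Each matrix nearly annihilates the vectors we have already stored. If its columns told us nothing new, its square would be nearly zero, and so its trace would be small. Thus a large loss always yields a new direction, and Lemma 1 limits how often this can happen.

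We use the on-line regression algorithm of Vovk [Vov01] and Azoury and Warmuth [AW01], which we call Regress. Suppose it sees feature vectors $\phi_1,\dots,\phi_r$, the rows of a matrix $\Phi$, with labels $y\in\{0,1\}^r$. Its predictions $h_t$, truncated to $[0,1]$, satisfy
$$\sum_t(h_t-y_t)^2\le J+\ln\det(I+\Phi^\top\Phi/\eta),\qquad J=\min_\omega\left(\eta|\omega|^2+|y-\Phi\omega|^2\right).\tag{2}$$
Let $\omega$ attain the minimum, and call $\xi=y-\Phi\omega$ the *residual*. Then $\Phi^\top\xi=\eta\omega$ and $J\le|y|^2\le r$. It follows that
$$|\xi|^2\le J=\xi\cdot y,\qquad\sum_t|\xi_t|\le r,\qquad|\Phi^\top\xi|\le\sqrt{\eta r}.\tag{3}$$

We now set the parameters. Let $S=mL(|\Sigma|+1)$, and let $\eta$ be the largest power of $1/2$ such that $\eta\le(\epsilon/(96S^3))^4$. Since $S$ grows only logarithmically with $1/\eta$, the value $1/\eta$ is polynomial in $n$, $L$, $|\Sigma|$ and $1/\epsilon$. Let $T$ be the number of predictions to be made, and put
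$$\kappa=\frac{\epsilon}{24S},\qquad r=\left\lceil\frac{8k\ln(2/\eta)}{\epsilon}\right\rceil,\qquad\tau=S(rL+1),\qquad Q=\left\lceil\frac{32\tau^2\ln(4S^2T^2)}{\eta^2}\right\rceil .$$

**Algorithm** Track:

*Keep a set $P$ of strings, a list $\Psi$ of vectors indexed by $U=P\cup P\Sigma$, and a list $V$ of vectors indexed by $P$. Initially $P=\{\lambda\}$ and the lists are empty. Work in* phases *of $Q$* blocks, *where a block consists of steps 1 and 2.*

1. *Start a fresh copy of* Regress. *For $t=1,\dots,r$:*

   (a) *Receive an example $x_t=a_1\cdots a_\ell$. Find combinations $\alpha_0=\lambda,\alpha_1,\dots,\alpha_\ell$ on $P$, of norm at most $R$, whose defects $d_{t,i}$ satisfy $|\psi\cdot d_{t,i}|\le4R\eta$ for all $\psi\in\Psi$.*

   (b) *If there are none, predict $1/2$, add the prefixes of $x_t$ to $P$, empty both lists, and begin a new phase.*

   (c) *Otherwise let $\gamma_t=\alpha_\ell$ and $w_{t,i}=a_{i+1}\cdots a_\ell$. Predict using* Regress *with features $\phi_t=(v\cdot\gamma_t)_{v\in V}$.*

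2. *Let $\xi$ be the residual. For any function $f$, define the square matrices*
$$M(f)=\frac1{2RLr}\sum_{t,i}\xi_t\,\big(f(uw_{t,i})\big)_{u\in U}\;d_{t,i}^\top,\qquad M'(f)=\frac1{Rr}\sum_t\xi_t\,\big(f(u)\big)_{u\in P}\;\gamma_t^\top .$$
*Let $Z$ consist of $U$ and all the strings $uw_{t,i}$ with $u\in U$. Query one uniformly random string of $Z$. Let $g$ equal $|Z|$ times the answer on that string and zero elsewhere. Record $M(g)$ and $M'(g)$.*

3. *At the end of a phase, average the recorded matrices of each kind and round the entries to multiples of $\eta$, obtaining $\widehat M$ and $\widehat M'$. If $|\mathrm{tr}\,\widehat M|>\kappa$, add all columns of $\widehat M$ to $\Psi$. If $|\mathrm{tr}\,\widehat M'|>\kappa$, add all columns of $\widehat M'$ to $V$.*

The algorithm gives up, and predicts $1/2$ from then on, if it is about to enlarge $P$ for the $m$th time, or to extend a list for the $m$th time since that list was emptied. So we always have $|U|\le S$, $|Z|\le\tau$, and at most $mS$ vectors in each list. Because of the rounding, all numbers have polynomially many bits.

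For a completed phase, let $\overline M$ and $\overline M'$ be the averages of $M(f)$ and $M'(f)$ over its blocks, where in each block $f$ is the $p$-concept active during the query. Call the execution *accurate* if in every completed phase $\widehat M$ and $\widehat M'$ are entrywise within $\eta$ of $\overline M$ and $\overline M'$. Call a phase *quiet* if it is completed and both traces in step 3 are at most $\kappa$ in absolute value.

**Lemma 7** *The execution is accurate with probability at least $1-1/T$.*

**Proof:** The adversary fixes $f$ before the query is drawn. So, given the past, $g$ has expectation $f$ on $Z$. By (3) and the bounds $\|d_{t,i}\|\le2R$ and $\|\gamma_t\|\le R$, each matrix entry is a linear function of the values on $Z$, with coefficients of absolute sum at most 1. The errors in a given entry therefore form a martingale difference sequence bounded by $2\tau$. (If the phase is cut short, continue the sequence with zeros.)

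By Azuma's inequality, their average exceeds $\eta/2$ in absolute value with probability at most $2\exp(-Q\eta^2/(32\tau^2))\le1/(2S^2T^2)$. Rounding adds at most $\eta/2$. There are at most $T$ phases, with at most $2S^2$ entries each. ■

**Lemma 8** *In an accurate execution the algorithm never gives up, and at most $2m^2$ phases are not quiet.*

**Proof:** Each stored vector is within $\eta$, in the maximum norm, of a column of some $\overline M$ or $\overline M'$. Call that column its *exact version*. A column of $\overline M$ is a linear combination of vectors $(f(uw))_{u\in U}$ with $f\in\mathcal F$, with coefficients of absolute sum at most 1. So, while $P$ is unchanged, these columns have norm at most 1 and lie in a fixed space of dimension at most $n$. Likewise, the columns of $\overline M'$ have norm at most 1 and lie in a fixed space of dimension at most $k$.

Suppose the rows of $P$ nearly span the row of every prefix of $x_t$. The combinations used in Lemma 3 then have $|f(d_{t,i}w)|\le2\eta$ for all $f\in\mathcal F$ and all strings $w$. Hence $|\psi\cdot d_{t,i}|\le2\eta+2R\eta$ for every $\psi\in\Psi$, and step 1(a) succeeds. By Lemma 2, step 1(b) is reached fewer than $m$ times.

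Now fix a completed phase. Since $\|d_{t,i}\|\le2R$ and $\|\gamma_t\|\le R$, neither $\overline M$ nor $\overline M'$ increases the maximum norm of a vector. If $\psi^*$ is the exact version of a member of $\Psi$, then $|\psi^*\cdot d_{t,i}|\le6R\eta$ for all defects in the phase. So
$$\|\overline M\psi^*\|_\infty\le3\eta\le3\sqrt\eta .$$
For $v\in V$, the number $v\cdot\sum_t\xi_t\gamma_t$ is a coordinate of $\Phi^\top\xi$. So by (3), the exact version $v^*$ satisfies
$$\|\overline M'v^*\|_\infty\le\frac{\sqrt{\eta r}+Rr\eta}{Rr}\le3\sqrt\eta .$$

Suppose the exact versions of $\Psi$ nearly span every column of $\overline M$. Applying $\overline M$ to these columns shows that every entry of $\overline M^2$ is at most $3R\sqrt\eta+\eta\le4S\sqrt\eta$ in absolute value. Every eigenvalue $\zeta$ of $\overline M$ then has $|\zeta|^2\le4S^2\sqrt\eta$, and
$$|\mathrm{tr}\,\widehat M|\le|\mathrm{tr}\,\overline M|+S\eta\le2S^2\eta^{1/4}+S\eta\le\kappa .$$
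So whenever step 3 calls for extending $\Psi$, some column of $\overline M$ is not nearly spanned by the exact versions of the vectors already stored. By Lemma 1 this happens fewer than $m$ times while $P$ is unchanged. The same argument applies to $\overline M'$ and $V$.

Thus $P$ takes at most $m$ values. For each value, at most $2(m-1)$ phases extend a list and at most one is cut short. ■

**Lemma 9** *In an accurate execution, consider a quiet phase in which $s'$ switches occur. Let $\mathbf c_t$ be the $p$-concept active on example $x_t$. Summing over the $Qr$ examples of the phase,*
$$Q+\sum_t\left[(h_t-y_t)^2-(\mathbf c_t(x_t)-y_t)^2\right]\le\epsilon Qr+rs' .$$

**Proof:** We bound the two terms of (2) in each block.

Replacing the members of $V$ by their exact versions changes each entry of $\Phi$ by at most $R\eta$, and gives a matrix of rank at most $k$. The matrix $\Phi$ has at most $rmS$ entries, each at most $2R$ in absolute value. Since $r\le3m/\epsilon$, we have $R^2rmS\le3S^4/\epsilon\le1/\eta$. So each squared singular value of $\Phi$ is at most $4/\eta$, and those after the $k$ largest sum to at most $\eta$. Hence
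$$1+\ln\det(I+\Phi^\top\Phi/\eta)\le2+k\ln(1+4/\eta^2)\le4k\ln(2/\eta)\le\epsilon r/2 .$$
The leading 1 pays for the block's query.

Next let $f$ be the $p$-concept active during that query, and let $F=(f(x_t))_{t\le r}$. By (3),
$$J=\xi\cdot F+\xi\cdot(y-F)\le\xi\cdot F+\tfrac12J+\tfrac12|y-F|^2 ,$$
so $J\le2\,\xi\cdot F+|y-F|^2$. Multiplying (1) for $x_t$ by $\xi_t$ and summing gives
$$\xi\cdot F=2RLr\,\mathrm{tr}\,M(f)+Rr\,\mathrm{tr}\,M'(f).$$
In a quiet phase, the traces of $\overline M$ and $\overline M'$ are at most $\kappa+S\eta\le2\kappa$. So the terms $2\,\xi\cdot F$ sum over the phase to at most $12RL\kappa Qr\le\epsilon Qr/2$.

Finally, $|y-F|^2$ equals $\sum_t(\mathbf c_t(x_t)-y_t)^2$ if there is no switch between the block's first example and its query. Otherwise it exceeds that sum by at most $r$. ■

Combining the three lemmas gives our main result on switching.

**Theorem 10** *Suppose a strong adversary chooses examples of length at most $L$, and switches among the $p$-concepts in the span of $k$ unknown functions whose ranks sum to at most $n$. Let $s$ be the number of switches during $T$ predictions. Algorithm* Track *has expected cost at most*
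$$\epsilon T+O\!\left(\frac k\epsilon\log\frac{2nL|\Sigma|}{\epsilon}\right)\mathbf E[s]+\mathrm{poly}(n,L,|\Sigma|,1/\epsilon,\log T),$$
*and its time per round is polynomial in $n$, $L$, $|\Sigma|$, $1/\epsilon$ and $\log T$.*

**Proof:** Given everything up to the drawing of $y_t$, the expectation of $(h_t-y_t)^2-(\mathbf c_t(x_t)-y_t)^2$ is $(h_t-\mathbf c_t(x_t))^2$. So we may bound the sum of these differences plus the number of queries. In an accurate execution this total is at most $\epsilon T+rs+2m^2Q(r+1)$, by Lemmas 8 and 9. It is always at most $2T$, so by Lemma 7 inaccurate executions add at most 2 to its expectation. ■

For fixed $\epsilon<1/4$, the price of a switch is optimal up to the logarithm. To see this, take the span of the indicator functions of $k$ strings. The adversary repeatedly activates a random Boolean member and shows each string once. Any learner pays at least $k/4$ in expectation for each such run, so the coefficient of $s$ must be at least $(1/4-\epsilon)k$.

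## 6 WITHOUT QUERIES, FINDING THE MAJORITY DISJUNCTION IS HARD

Even deterministic automata are cryptographically hard to learn without queries [KV94]. One might still hope to do without queries for mixtures of very simple concepts. Blum and Chalasani asked whether the majority concept can be learned when there are as many disjunctions in the mixture as there are variables.

A *noisy $K$-XOR equation* for $z\in\{\pm1\}^N$ consists of independent uniform indices $i_1,\dots,i_K$ and the sign $z_{i_1}\cdots z_{i_K}$, flipped with probability $\nu$. The *noisy XOR assumption* is that for every $A$ there is an odd $K$ such that, for every constant $\nu\in(0,1/2)$, no polynomial-time algorithm distinguishes with constant advantage between $N^A$ equations for a random $z$ and $N^A$ equations with random signs. Assumptions of this kind go back to [Ale03]. For evidence of hardness below about $N^{K/2}$ equations, see [KMOW17].

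**Theorem 11** *Fix $p\in(1/2,1)$. Under the noisy XOR assumption, there is no algorithm, polynomial in $L$ and $1/\epsilon$, that PAC-learns from random examples the concept of weight $p$ in a mixture of at most $L$ monotone disjunctions on $L$ variables.*

The proof is in the appendix.

## 7 WHEN IS A NOISY ANSWER BETTER THAN A CORRECT ONE?

Say that a probabilistic automaton has *bounded error* if it accepts each string with probability at least $2/3$ or at most $1/3$. Its language is the set of strings of the first kind. By Theorem 4 with $\epsilon\le1/7$, this language can be PAC-learned from runs of the automaton. With ordinary equivalence queries it can be learned exactly on strings of length at most $L$, since any misclassified string is a counterexample in our sense.

One might expect correct answers about the language to be more useful still. Part (a) below shows that they are not. Parts (b) and (c) show that Theorem 4 needs its inverse polynomial tolerance, and that Theorem 5 needs its dependence on $k$.

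**Theorem 12** *Assume there are pseudorandom functions computable by polynomial-size formulas. Then none of the following can be done, for $\epsilon=\delta=1/5$ and all distributions, in time polynomial in $n$ and $L$.*

*(a) PAC-learn the language of an $n$-state bounded-error automaton from correctly labeled examples and correctly answered membership queries.*

*(b) For a fixed $a<1/2$, learn with queries a model of probability of every $p$-concept within $n^{-a}$ of an $n$-state probabilistic automaton.*

*(c) Learn with queries a model of probability of every mixture of arbitrarily many $n$-state deterministic automata.*

Such functions exist under the decisional Diffie–Hellman assumption [NR04]. The proof, in the appendix, follows the approach of [PW90] and [AK95] and adds a random parity check.

## 8 REMARKS AND OPEN PROBLEMS

Theorem 4 tolerates a distance of about $1/(Ln)$ from rank $n$, while Theorem 12 conditionally rules out $n^{-a}$ for $a<1/2$. We do not know the right exponent.

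Our hypotheses are not automata, and it would be interesting to output a weighted automaton with the same guarantees. We also do not know whether Theorem 4 extends to tree automata, where the constraints of Predict become bilinear.

Because of the term $\epsilon T$, Theorem 10 is not a competitive bound in the strict sense of [BC92], and it does not address their conjectured ratio of $k-1$. Can the factor $1/\epsilon$ be removed from the price of a switch?

## References

[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3), 1992.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.

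[AW01] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

[Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. *Journal of Computer and System Sciences*, 38(1), 1989.

[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

[BC92] A. Blum and P. Chalasani. Learning switching concepts. In *COLT*, pages 231–242, 1992.

[BM12] B. Balle and M. Mohri. Spectral learning of general weighted automata via constrained matrix completion. In *NIPS*, 2012.

[BV96] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25(6), 1996.

[CKM21] S. Chen, A. Klivans, and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. In *NeurIPS*, 2021.

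[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[GLS25] N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

[HKZ12] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.

[HPT20] M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

[KMOW17] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[KS90] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. In *FOCS*, 1990.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

[Liu25] A. Liu. Provably extracting the features from a general superposition. Preprint, 2025.

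[LM25] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2), 2004.

[PW90] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3), 1990.

[RS93] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2), 2001.

## APPENDIX

**Proof of Theorem 11:** Suppose a learner runs in time $O((L/\epsilon)^{A-1})$ and succeeds with probability $3/4$. Take the odd $K$ that the assumption gives for $A$, and set
$$d=K+1,\qquad\pi=\frac{1-p}{4d\,2^d},\qquad\nu=\frac{\pi(1-p)}{p(1-\pi)} .$$

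As in [DV21], an example encodes a tuple of indices $(i_1,\dots,i_d)$. We use $L=dN$ variables $x_{l,i}$, and the tuple sets exactly the variables $x_{l,i_l}$ to 1. Its *pattern* is $(z_{i_1},\dots,z_{i_d})$. For $e\in\{\pm1\}^d$, let $c_e$ be the disjunction of all $x_{l,i}$ with $z_i\ne e_l$. It is 0 exactly on the tuples of pattern $e$. Write $\mathbf 1$ for the all-ones pattern.

To *pad* an equation, insert a uniform index at a uniform position among the $d$ possible ones. The resulting tuple is uniform. Given a tuple of pattern $e$, the sign is $-1$ with some probability $\theta(e)$, and $\theta(\mathbf 1)=\nu$. If all products of $K$ coordinates of $e$ equal 1, then the coordinates are all equal, and since $K$ is odd, $e=\mathbf 1$. So $\theta(e)\ge1/(2d)$ for $e\ne\mathbf 1$.

Generate a labeled example as follows. With probability $\pi$, output a uniform tuple with label 0. Otherwise pad a new equation. Output its tuple with label 1 if the sign is $-1$, and start over if not. A tuple of pattern $e$ then has label 0 with probability
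$$q_e=\frac{\pi}{\pi+(1-\pi)\theta(e)} .$$
We have $q_{\mathbf 1}=p$. Every other $q_e$ is at most $4d\pi$, so together they sum to at most $1-p$. The labels therefore come from the mixture that gives weight $q_e$ to $c_e$, and the remaining weight to the disjunction of all variables. This mixture has $2^d+1\le L$ components for large $N$. Also, every tuple has probability at least $\pi N^{-d}$.

Run the learner, with a clock, for $\epsilon=\pi2^{-d}/20$. With probability $1-o(1)$ this uses $O(N^{A-1})$ equations. Let $H$ be the set of tuples on which its hypothesis is 0. Pad $N$ fresh equations, and accept if at least $2^{-d-2}N$ of them land in $H$ and fewer than a third of those have sign $-1$.

If the signs are random, we accept with probability $o(1)$. Otherwise, with probability $1-o(1)$ over $z$, pattern $\mathbf 1$ has uniform measure $\mu\ge2^{-d-1}$. A successful hypothesis differs from $c_{\mathbf 1}$ on uniform measure at most $\epsilon/\pi\le\mu/10$. Then $H$ has measure at least $0.9\mu$, and an equation landing in $H$ has sign $-1$ with probability at most $\nu+0.1<1/4$. So we accept with probability at least $3/4-o(1)$, contradicting the assumption. ■

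**Proof of Theorem 12:** Let $F:\{0,1\}^q\to\{0,1\}$ be the pseudorandom function. By Barrington's theorem [Bar89], it has a width-5 branching program of some length $b$ polynomial in $q$. Give each instruction its own copy of the input. This yields a layered automaton $B$ of width 5, on strings of length $L=qb$, such that $B(x^b)=F(x)$. Let $\mathcal D$ be uniform on the strings $x^b$.

For $z\in\{0,1\}^L$, let $\Delta(z)=(z_i\oplus z_{i+q})_{i\le L-q}$. This vector is zero exactly when $z$ has the form $x^b$. For each $e\in\{0,1\}^{L-q}$, the inner product $e\cdot\Delta(z)$ modulo 2 is a parity of bits of $z$. So $B_e(z)=B(z)\oplus(e\cdot\Delta(z))$ is computed by an automaton with $O(L)$ states. Let $\mathbf c^*$ be the uniform mixture of all the $B_e$. It equals $F(x)$ on $x^b$ and $1/2$ on every other string of length $L$.

Examples and queries for $\mathbf c^*$ can be simulated with an oracle for $F$. So can correct examples and queries for the language $\{x^b:F(x)=1\}$. A polynomial-time learner for either target would predict $F$ at a fresh random point with probability at least $(4/5)^2$. For a truly random function this probability is $1/2+o(1)$. So neither target is learnable, and this proves (c).

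By [AGHP92], for every $\beta\in(0,1)$ there is a multiset $E$ of $O(L^2/\beta^2)$ vectors such that, for each $\Delta\ne0$, the probability over $e\in E$ that $e\cdot\Delta=0$ is within $\beta$ of $1/2$. The uniform mixture of the $B_e$ over $E$ is a probabilistic automaton with $O(L^3/\beta^2)$ states, and it is within $\beta$ of $\mathbf c^*$. Take $\beta=n^{-a}$. Since $a<1/2$, the number of states is at most $n$ when $n$ is a large enough polynomial in $L$. This proves (b).

For (a), take $\beta=1/20$. Consider the automaton that draws $e,e'\in E$ independently, and accepts $z$ if $B(z)=1$ and $e\cdot\Delta(z)=e'\cdot\Delta(z)=0$. It has polynomially many states. It always accepts the strings $x^b$ with $F(x)=1$, and it accepts any other string with probability at most $0.55^2<1/3$. So it has bounded error, and its language is the unlearnable one above. ■
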